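# The Price of Privacy in Distributed Convex Optimization, for Every Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $N$ nodes, each holding $n$ records, minimizes an average of convex losses over a domain in $\mathbb R^p$ while an adversary reads every message. The smallest error compatible with $(\epsilon,\delta)$-differential privacy has been known only for special geometries, such as Euclidean balls. We determine it, up to logarithmic factors, for every convex domain and every norm in which the losses are Lipschitz, provided $\epsilon n\sqrt N\ge p$. It equals $\Gamma/(\epsilon n\sqrt N)$, where $\Gamma$ is the least Gaussian width of the domain over all coordinate systems in which gradients have length at most one. One algorithm attains this error, and no protocol does better, however interactive. For geometries invariant under permutations and sign changes of the coordinates, we determine the error at every sample size. In particular, we settle the high-dimensional $\ell_q$ problem for $2<q<\infty$, where the previous rate turns out to be polynomially suboptimal. The results include the central and local models of privacy.

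## I. Introduction

Institutions that hold sensitive records often want to fit a common model without pooling their data. Consensus-based optimization lets them do so by exchanging vectors along the links of a network. These vectors depend on the records, so they must be randomized, and randomization costs accuracy.

Differential privacy (DP) makes this cost a precise quantity. Showkatbakhsh, Karakus and Diggavi [1], following [2], analyzed distributed gradient descent with Gaussian noise against an adversary who hears all communication. They allow any compact convex domain, but their error floor is proportional to the dimension whatever the domain is, and they give no lower bound. We ask how much of the error is unavoidable for a given domain and a given class of losses. Our contributions are as follows.

- We give a private algorithm whose excess risk is, in the limit of many iterations, at most the noise level times a Gaussian width (Theorem 1). It needs no smoothness, projections or mirror map.
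- We show that it is optimal among all protocols, up to logarithmic factors. This holds in every geometry once $\epsilon n\sqrt N\ge p$, and at every sample size in symmetric geometries (Theorem 2).
- We deduce the optimal excess risk for strongly convex losses on every domain (Corollary 1). We also obtain the optimal empirical and population risk for $\ell_q$ geometry in high dimension (Corollary 2).

**Related work.** For Euclidean balls, the optimal error is known in the central [3], local [4] and federated [5], [6] models. Other solved cases include $\ell_q$ geometry for $q\le2$ and $q=\infty$ [7]–[9], and sparse gradients [10]. For $2<q<\infty$, the bounds in [8], [9] are tight only in low dimension.

Two earlier upper bounds apply to general geometries. Talwar, Thakurta and Zhang [11] introduced Gaussian width into private optimization. Their mirror descent bound multiplies a width by the square root of the range of a strongly convex potential. The bound of Gopi et al. [12] contains a similar range factor. To our knowledge, no matching bounds for general geometries were known, even for one node.

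Our proofs use several existing ideas. Factorizations and discrepancy govern the private release of linear queries [13], [14]. The quantity $\Gamma$ is the factorization constant used for vector balancing in [15], and the volume estimate in our Lemma 2 follows that work. The algorithm is a perturbed-leader method with random playout [16]–[18], in which the playout simulates the privacy noise still to come. The lower bound uses fingerprinting [19] and score bounds of the kind developed for federated estimation [20], [21]. Splitting vectors into levels is standard for symmetric norms [22], and the corollaries use localization [7], [23].

**Paper organization.** Section II defines the problem and the algorithm. Section III states the results and Section IV proves the two theorems. Section V works out examples and Section VI concludes. The lemmas and corollaries are proved in the Appendix.

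## II. Background and Problem Formulation

### A. Differential Privacy

Two databases are neighbors if one is obtained from the other by replacing a single record.

**Definition 1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal M(D)\in S]\le e^\epsilon\,\mathbb P[\mathcal M(D')\in S]+\delta$ for all neighbors $D,D'$ and all events $S$.

**Proposition 1** ([24]). Suppose a mechanism releases a sequence of adaptively chosen vectors. Given the earlier outputs, the $t$-th vector has $L_2$ sensitivity at most $\Delta_t$, and it receives independent $\mathcal N(0,M_t^2I)$ noise. With $\rho=\sum_t\Delta_t^2/(2M_t^2)$, the mechanism is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.

### B. Problem Formulation

The $N$ nodes form a connected graph, and node $i$ holds a collection $D_i$ of $n$ records. The objective is
$$f(x)=\frac1{Nn}\sum_{i\in[N]}\sum_{d\in D_i}\ell(x;d),\qquad x\in\mathcal X .$$

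**Assumption 1 (Domain).** $\mathcal X\subset\mathbb R^p$ is a convex body: compact, convex, and with nonempty interior.

**Assumption 2 (Gradients).** Each $\ell(\cdot;d)$ is convex and has at every $x\in\mathcal X$ a subgradient $\nabla\ell(x;d)\in\mathcal B$, where $\mathcal B=-\mathcal B$ is a known convex body.

Assumption 2 says that the losses are Lipschitz in an arbitrary norm. The setting of [1] has $\mathcal B$ equal to the Euclidean ball of radius $G$.

**Adversary model.** A protocol may use any finite number of rounds. Each message is a function of the sender's data, its private coins, public coins and earlier messages. The transcript $\Pi$ consists of the public coins and all messages. It must be $(\epsilon,\delta)$-DP, and the output $\hat x\in\mathcal X$ is a function of it. The case $N=1$ is the central model, and $n=1$ is the local model.

We study the minimax excess risk
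$$\mathcal E=\inf_{\text{protocols}}\ \sup_{\text{data}}\ \Big(\mathbb Ef(\hat x)-\min_{\mathcal X}f\Big),$$
where a record may be any loss satisfying Assumption 2. The natural noise level is
$$\sigma=\frac1{\epsilon n\sqrt N}.$$

### C. Overview of the Algorithm

The nodes encode their gradients before adding noise.

**Definition 2 (Sketch).** A sketch consists of a continuous map $\phi$ on $\mathcal X$ and a Borel map $\psi$ on $\mathcal B$, with values in the same finite-dimensional Euclidean space, such that $\|\psi(g)\|\le1$. Its distortion is
$$\beta=\sup_{x\in\mathcal X,\,g\in\mathcal B}\big|\langle g,x\rangle-\langle\psi(g),\phi(x)\rangle\big| .$$

If an invertible matrix $A$ maps $\mathcal B$ into the Euclidean unit ball, then $\psi(g)=Ag$ and $\phi(x)=A^{-\top}x$ form a *linear* sketch, with $\beta=0$.

Fix a sketch, a number of iterations $T$, a noise level $\bar\sigma>0$, and a continuous public regularizer $R$, which is usually zero. Let $\operatorname{lead}(y)$ be a measurably chosen minimizer of $\langle y,\phi(x)\rangle+TR(x)$ over $\mathcal X$.

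**Algorithm 1** (steps at node $i$). Set $Y_0=0$. For $t=1,\dots,T$:

1. Using public standard Gaussian vectors $\zeta_{t,1},\dots,\zeta_{t,T}$, compute
$$x_l(t)=\operatorname{lead}\big(Y_{t-1}+\bar\sigma\sqrt{T(T-t+1)}\,\zeta_{t,l}\big),\qquad x(t)=\frac1T\sum_{l=1}^Tx_l(t).$$
2. Using private noise, broadcast
$$y_i(t)=\frac1n\sum_{d\in D_i}\psi\big(\nabla\ell(x(t);d)\big)+\mathcal N(0,NT\bar\sigma^2I).$$
3. Reach exact consensus on the average message, for example along a spanning tree, and set $Y_t=Y_{t-1}+\frac1N\sum_jy_j(t)$.

Output $\hat x=\frac1T\sum_tx(t)$.

The perturbation in step 1 has exactly the law of the total privacy noise that has yet to enter $Y_T$. As a result, the analysis pays for the noise once, through its total, and not at every step.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $B_q$ for the unit ball of $\ell_q$, and $\zeta$ for a standard Gaussian vector. The Gaussian width of a set $K$ is $w(K)=\mathbb E\sup_{x\in K}\langle\zeta,x\rangle$. Restricting the supremum to two points shows that
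$$\operatorname{diam}K\le\sqrt{2\pi}\,w(K).\tag{1}$$
We put $L=1+\log p$. The letters $c,C$ denote positive universal constants that may change from line to line.

## III. Main Results

We begin with the guarantee for the algorithm.

**Theorem 1.** Let $\Delta=\operatorname{diam}\phi(\mathcal X)$. For every $u\in\mathcal X$, Algorithm 1 satisfies
$$\mathbb Ef(\hat x)-f(u)\le R(u)+\mathbb E\max_{x\in\mathcal X}\{\bar\sigma\langle\zeta,\phi(x)\rangle-R(x)\}+2\beta+\frac{\Delta}{2\bar\sigma T}+\frac{\Delta}{\sqrt T}.\tag{2}$$
If $\epsilon\le1$, $0<\delta\le\frac12$ and $\bar\sigma=4\sigma\sqrt{\log(1/\delta)}$, the algorithm is $(\epsilon,\delta)$-DP.

**Remark 1.** With $R=0$, the bound tends to $2\beta+\bar\sigma\,w(\phi(\mathcal X))$ as $T\to\infty$. By (1), $T=\lceil\bar\sigma^{-2}\rceil$ iterations come within a factor of five of this limit. Given a linear sketch, the algorithm only evaluates subgradients and minimizes linear functions over $\mathcal X$.

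Optimizing over all sketches, or over linear ones, leads to
$$\mathcal W(\sigma)=\inf_{(\phi,\psi)}\{\beta+\sigma\,w(\phi(\mathcal X))\},\qquad \Gamma=\inf\{w(A^{-\top}\mathcal X):A\mathcal B\subseteq B_2\}.$$
Clearly $\mathcal W(\sigma)\le\sigma\Gamma$. If $\mathcal B=GB_2$, then $A=I/G$ is optimal and $\Gamma=G\,w(\mathcal X)$, because linear contractions do not increase Gaussian width.

Call a body *symmetric* if it is invariant under permutations and sign changes of the coordinates. For symmetric $\mathcal B$, let $a_s$ be the largest $a$ such that $a(e_1+\dots+e_s)\in\mathcal B$. Define $b_k$ in the same way for symmetric $\mathcal X$, and set
$$\Phi(\sigma)=\max_{1\le s\le k\le p}a_sb_k\min\{\sigma k\sqrt s,\ s\}.$$

The next theorem is our main result.

**Theorem 2.** Let $\epsilon\le1/100$ and $0<\delta\le\epsilon^2/p$. Suppose one of the following holds:

- (i) $\mathcal X$ and $\mathcal B$ are arbitrary, and $\sigma\le1/p$;
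- (ii) $\mathcal X$ is arbitrary, $\mathcal B$ is a Euclidean ball, and $\sigma\le1/\sqrt p$;
- (iii) $\mathcal X$ and $\mathcal B$ are symmetric, and $\sigma$ is arbitrary.

Then, on every connected graph,
$$cL^{-7/2}\,\mathcal W(\sigma)\ \le\ \mathcal E\ \le\ 4\sqrt{\log(1/\delta)}\;\mathcal W(\sigma).$$
In cases (i) and (ii), the same inequalities hold with $\sigma\Gamma$ in place of $\mathcal W(\sigma)$. In case (iii),
$$c\,\Phi(\sigma)\le\mathcal E\le CL^2\sqrt{\log(1/\delta)}\;\Phi(\sigma).$$

**Remark 2.** Consider releasing a single average of vectors from $\mathcal B$, with an error $e$ measured by $\max_{x,x'\in\mathcal X}\langle e,x-x'\rangle$. Gaussian noise achieves expected error $2\bar\sigma\Gamma$. Our hard losses are linear up to a public term, so the lower bound applies to this task too. In cases (i) and (ii), therefore, minimizing an arbitrary convex objective costs the same as releasing one gradient, up to logarithmic factors.

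For the strongly convex losses considered in [1], the width must be localized. Define
$$\omega(s)=\sup_{z\in\mathcal X}\mathbb E\max_{x\in\mathcal X}\Big\{s\langle\zeta,x-z\rangle-\frac\mu8\|x-z\|^2\Big\}\ \le\ \min\Big\{\frac{2ps^2}\mu,\ s\,w(\mathcal X)\Big\}.$$

**Corollary 1.** Let $\mathcal E_\mu$ be the minimax excess risk for losses that are $G$-Lipschitz and $\mu$-strongly convex in the Euclidean norm. For $\epsilon,\delta$ as in Theorem 2 and every domain,
$$\mathcal E_\mu\le64\log(1/\delta)\,\omega(G\sigma).$$
If $\sigma\le1/\sqrt p$ and $\mu\operatorname{diam}\mathcal X\le G/2$, then also $\mathcal E_\mu\ge cL^{-7}\omega(G\sigma)$.

The mean-squared distance to the minimizer is at most $2/\mu$ times the excess risk. Thus the dimension in the error floor of [1] can be replaced by a local width of the domain.

## IV. Privacy and Convergence Analysis

### A. Proof of Theorem 1

*Privacy.* Given the earlier messages and public coins, $x(t)$ is fixed. Replacing one record changes the mean of one node's message by at most $2/n$. The consensus step is post-processing. Proposition 1 therefore applies with
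$$\rho=\frac{2}{Nn^2\bar\sigma^2}.\tag{3}$$
For the stated $\bar\sigma$, this is $\epsilon^2/(8\log(1/\delta))$, and $\rho+2\sqrt{\rho\log(1/\delta)}\le\epsilon$.

*Convergence.* Put $\tau=\bar\sigma\sqrt T$. Then $Y_t=Y_{t-1}+g_t+\tau\zeta_t'$, where $g_t$ is the average encoded gradient, $\|g_t\|\le1$, and $\zeta'_t$ is a fresh standard Gaussian vector. Define
$$H(y)=\max_{x\in\mathcal X}\{-\langle y,\phi(x)\rangle-TR(x)\},\qquad H_j(y)=\mathbb EH(y+\tau\sqrt j\,\zeta).$$
The function $H$ is convex and Lipschitz, and $\nabla H(y)=-\phi(\operatorname{lead}(y))$ almost everywhere. For $j\ge1$ and a unit vector $e$, Gaussian integration by parts gives
$$e^\top\nabla^2H_j(y)\,e=\frac{\mathbb E\big[\langle e,\zeta\rangle\,\langle e,\nabla H(y+\tau\sqrt j\zeta)\rangle\big]}{\tau\sqrt j}\le\frac\Delta{2\tau\sqrt j}.$$
The inequality holds because the first factor is centered and the second lies in an interval of length $\Delta$.

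Let $j=T-t+1$. Averaging over $\zeta_t'$ turns $H_{j-1}$ into $H_j$. Taylor's theorem then gives
$$\mathbb E_{\zeta_t'}H_{j-1}(Y_t)=H_j(Y_{t-1}+g_t)\le H_j(Y_{t-1})+\langle\nabla H_j(Y_{t-1}),g_t\rangle+\frac\Delta{4\tau\sqrt j}.\tag{4}$$

Let $\hat\phi_t=\frac1T\sum_l\phi(x_l(t))$. Given $Y_{t-1}$, this is an average of $T$ independent vectors with mean $-\nabla H_j(Y_{t-1})$. Hence $\mathbb E\|\hat\phi_t+\nabla H_j(Y_{t-1})\|\le\Delta/\sqrt T$. Summing (4) over $t$ yields
$$\sum_t\mathbb E\langle g_t,\hat\phi_t\rangle\le H_T(0)-\mathbb EH(Y_T)+\frac\Delta{2\bar\sigma}+\Delta\sqrt T.\tag{5}$$
The two potential terms satisfy
$$H_T(0)=T\,\mathbb E\max_x\{\bar\sigma\langle\zeta,\phi(x)\rangle-R(x)\},\qquad -\mathbb EH(Y_T)\le\sum_t\mathbb E\langle g_t,\phi(u)\rangle+TR(u).$$

Finally, convexity of the losses and the definition of $\beta$ give
$$f(x(t))-f(u)\le\langle g_t,\hat\phi_t-\phi(u)\rangle+2\beta .$$
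Averaging over $t$ and using (5) and Jensen's inequality proves (2). ∎

### B. Proof of Theorem 2

The upper bound by $\mathcal W(\sigma)$ follows from Theorem 1 with $R=0$ and $T\to\infty$. All the lower bounds come from one obstruction.

**Definition 3.** An *$(s,k,\gamma)$-system* is a list $v_1,\dots,v_k\in\mathbb R^p$, divided into blocks of size $s$, with two properties.

1. Every signed sum $\sum\pm v_l$ over a single block lies in $\mathcal B$.
2. The image of $\mathcal X$ under $Vx=(\langle v_l,x\rangle)_{l\le k}$ contains a translate of $[-\gamma,\gamma]^k$, where $\gamma>0$.

**Lemma 1.** Let $\epsilon,\delta$ be as in Theorem 2. If an $(s,k,\gamma)$-system exists, then
$$\mathcal E\ge\frac\gamma{300}\min\{\sigma k\sqrt s,\ s\}.$$
The hard losses are defined on all of $\mathbb R^p$, and the bound holds even if $\hat x$ may lie outside $\mathcal X$.

The next lemma shows that this obstruction accounts for all of $\Gamma$, up to logarithmic factors.

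**Lemma 2.** Every pair $(\mathcal X,\mathcal B)$ has a $(1,k,\gamma)$-system with $k\le p$ and $k\gamma\ge cL^{-7/2}\Gamma$. If $\mathcal B$ is a Euclidean ball, its vectors can be chosen orthogonal.

**Lemma 3.** If $\mathcal X$ and $\mathcal B$ are symmetric, then $\mathcal W(\sigma)\le CL^2\Phi(\sigma)$.

The proofs are in the Appendix.

In case (i), the system of Lemma 2 has $\sigma k\le1$. Lemma 1 gives $\mathcal E\ge c\sigma k\gamma\ge cL^{-7/2}\sigma\Gamma$.

In case (ii), the orthogonal vectors $v_l/\sqrt k$ form a $(k,k,\gamma/\sqrt k)$-system. Lemma 1 gives $\mathcal E\ge ck\gamma\min\{\sigma,k^{-1/2}\}$, and the minimum equals $\sigma$.

In case (iii), fix $s\le k$ and let $k'=s\lfloor k/s\rfloor\ge k/2$. The vectors $a_se_1,\dots,a_se_{k'}$ form an $(s,k',a_sb_k)$-system. Maximizing over $s$ and $k$ gives $\mathcal E\ge c\Phi(\sigma)$. Lemma 3 gives the remaining claims. ∎

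## V. Examples

### A. The $\ell_q$ Geometry

Let $\mathcal X=B_q$, and let the losses be $1$-Lipschitz in $\ell_q$. Then $a_s=s^{1/q-1}$ and $b_k=k^{-1/q}$, so
$$\Phi(\sigma)=\max_{s\le k}\min\big\{\sigma k^{1-1/q}s^{1/q-1/2},\ (s/k)^{1/q}\big\}.$$
For $q\le2$ this is the known rate $\min\{\sigma\sqrt p,1\}$.

For $q>2$, the geometric mean of the two terms with weights $2/q$ and $1-2/q$ is $(\sigma^2k)^{1/q}$. Together with the obvious bound on each term, this gives the upper estimate in
$$\Phi(\sigma)\asymp\min\big\{\sigma p^{1-1/q},\ (\sigma\sqrt p)^{2/q},\ 1\big\}.$$
For the lower estimate, take $k=p$ and let $s$ be $\lfloor(\sigma p)^2\rfloor$ clipped to $[1,p]$. The first term is the rate in [8], [9], [12]. The middle term is the smallest when $1/p\le\sigma\le1/\sqrt p$, and it also governs the statistical problem.

**Corollary 2.** Let $2<q<\infty$, let $\epsilon,\delta$ be as in Theorem 2, and let $1/p\le\sigma\le1/\sqrt p$. Up to logarithmic factors and constants depending on $q$, the minimax excess empirical risk is
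$$\Big(\frac{p}{\epsilon^2n^2N}\Big)^{1/q}.$$
The same holds for the excess population risk when the records are i.i.d.

For example, take $N=1$, $q=4$ and constant accuracy. The earlier bounds require about $p^{3/4}/\epsilon$ records, whereas about $\sqrt p/\epsilon$ are necessary and sufficient.

### B. A Mixed Norm

Let $\mathcal X=[-1,1]^k\times B_2\subset\mathbb R^k\times\mathbb R^{p-k}$ with $k=\lfloor\sqrt p\rfloor$, and let $\mathcal B$ be its polar body. The general bound of [12] has order $\sigma\sqrt{p\Theta\log(1/\delta)}$, where $\Theta$ is the range of a function that is $1$-strongly convex for the norm of $\mathcal X$. Moving from the origin along the first $k$ axes in turn shows that $\Theta\ge k/2$, so that bound grows at least as $p^{3/4}$. Since $\mathcal B\subseteq B_2$, we have $\Gamma\le w(\mathcal X)\le2\sqrt p$. Hence the range of a strongly convex potential does not describe the price of privacy, even with abundant data.

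## VI. Conclusion

Once $\epsilon n\sqrt N\ge p$, a single Gaussian width determines the error of private distributed convex optimization in every geometry. For symmetric geometries, an explicit formula covers every sample size.

Three limitations remain. The bounds match only up to logarithmic factors, and the lower bound assumes that $\epsilon$ is below a constant that we have not optimized. For nonlinear sketches, we do not claim that the local minimizations are computationally efficient. Finally, for general bodies with $\epsilon n\sqrt N<p$, Theorem 1 still applies, but we do not claim that it is optimal.

## References

[1] M. Showkatbakhsh, C. Karakus, S. Diggavi, "Differentially private consensus-based distributed optimization," arXiv:1903.07792, 2019.

[2] Z. Huang, S. Mitra, N. Vaidya, "Differentially private distributed optimization," ICDCN, 2015.

[3] R. Bassily, A. Smith, A. Thakurta, "Private empirical risk minimization: Efficient algorithms and tight error bounds," FOCS, 2014.

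[4] J. Duchi, M. Jordan, M. Wainwright, "Privacy aware learning," J. ACM, 2014.

[5] A. Lowy, M. Razaviyayn, "Private federated learning without a trusted server: Optimal algorithms for convex losses," arXiv:2106.09779.

[6] C. Gao, A. Lowy, X. Zhou, S. Wright, "Private heterogeneous federated learning without a trusted server revisited," arXiv:2407.09690.

[7] H. Asi, V. Feldman, T. Koren, K. Talwar, "Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry," ICML, 2021.

[8] R. Bassily, C. Guzmán, A. Nandi, "Non-Euclidean differentially private stochastic convex optimization," COLT, 2021.

[9] J. Acharya, C. Canonne, P. Mayekar, H. Tyagi, "Information-constrained optimization: Can adaptive processing of gradients help?" NeurIPS, 2021.

[10] B. Ghazi, C. Guzmán, P. Kamath, R. Kumar, P. Manurangsi, "Differentially private optimization with sparse gradients," NeurIPS, 2024.

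[11] K. Talwar, A. Thakurta, L. Zhang, "Private empirical risk minimization beyond the worst case: The effect of the constraint set geometry," arXiv:1411.5417.

[12] S. Gopi, Y. T. Lee, D. Liu, R. Shen, K. Tian, "Private convex optimization in general norms," SODA, 2023.

[13] A. Nikolov, K. Talwar, L. Zhang, "The geometry of differential privacy: The sparse and approximate cases," STOC, 2013.

[14] A. Edmonds, A. Nikolov, J. Ullman, "The power of factorization mechanisms in local and central differential privacy," STOC, 2020.

[15] D. Dadush, A. Nikolov, K. Talwar, N. Tomczak-Jaegermann, "Balancing vectors in any norm," FOCS, 2018.

[16] A. Rakhlin, O. Shamir, K. Sridharan, "Relax and randomize: From value to algorithms," NIPS, 2012.

[17] J. Abernethy, C. Lee, A. Sinha, A. Tewari, "Online linear optimization via smoothing," COLT, 2014.

[18] E. Hazan, E. Minasyan, "Faster projection-free online learning," COLT, 2020.

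[19] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan, "Robust traceability from trace amounts," FOCS, 2015.

[20] T. T. Cai, A. Chakraborty, L. Vuursteen, "Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints," preprint, 2024.

[21] A. Auddy, X. Peng, S. Paul, "Statistical limits and efficient algorithms for differentially private federated learning," arXiv:2605.18656.

[22] J. Li, A. Nikolov, I. Razenshteyn, E. Waingarten, "On mean estimation for general norms with statistical queries," COLT, 2019.

[23] V. Feldman, T. Koren, K. Talwar, "Private stochastic convex optimization: Optimal rates in linear time," STOC, 2020.

[24] M. Bun, T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," TCC, 2016.

[25] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, 1989.

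[26] S. Mendelson, R. Vershynin, "Entropy and the combinatorial dimension," Invent. Math., vol. 152, 2003.

## Appendix

We first bound what a transcript reveals about a sum.

**Lemma 4.** Suppose $m$ records at each node are independent copies of a random record $z$, and the other records are fixed. Let $\xi(z)$ be a centered vector with covariance at most $\lambda I$ and $\|\xi\|\le B$. Let $\Xi$ be the sum of $\xi$ over the $Nm$ random records. Every $(\epsilon,\delta)$-DP protocol satisfies
$$\mathbb E\big\|\mathbb E[\Xi\mid\Pi]\big\|^2\le Nm^2\big(\lambda\sinh^2\epsilon+4\delta B^2\big).$$

*Proof.* Fix one random record $z$. Put $h(\Pi)=\mathbb E[\xi(z)\mid\Pi]$ and $\kappa^2=\mathbb E\|h(\Pi)\|^2$. Let $\Pi'$ be an independent copy of $\Pi$, and set
$$U=\langle\xi(z),h(\Pi)\rangle,\qquad U'=\langle\xi(z),h(\Pi')\rangle .$$
Then $\mathbb EU=\kappa^2$, $\mathbb EU'=0$ and $\mathbb E|U'|\le\kappa\sqrt\lambda$. Both variables are bounded in absolute value by $B^2$.

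Given $z$, the laws of $\Pi$ and $\Pi'$ satisfy the DP inequality in both directions. Integrating the tails of the positive and negative parts gives
$$\mathbb EU_+\le e^\epsilon\,\mathbb EU'_++\delta B^2,\qquad \mathbb EU_-\ge e^{-\epsilon}\,\mathbb EU'_--\delta B^2 .$$
Hence $\kappa^2\le\kappa\sqrt\lambda\sinh\epsilon+2\delta B^2$, which implies $\kappa^2\le\lambda\sinh^2\epsilon+4\delta B^2$.

Let $\Xi_i$ be the contribution of node $i$ and $h_i=\mathbb E[\Xi_i\mid\Pi]$. The triangle inequality gives $\mathbb E\|h_i\|^2\le m^2(\lambda\sinh^2\epsilon+4\delta B^2)$.

The pairs (data, private coins) are independent across nodes. Given the preceding transcript, each message depends on only one such pair. Conditioning on the messages one at a time therefore preserves independence. For $i\ne j$ it follows that $\mathbb E\langle h_i,h_j\rangle=\mathbb E\langle\Xi_i,\Xi_j\rangle=0$. Summing over the nodes proves the lemma. ∎

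### Proof of Lemma 1

*The losses.* Let $r=k/s$ be the number of blocks. Property 2 of the system forces $k\le p$. Let $Q=[-\gamma,\gamma]^k$ and choose $y_0$ with $y_0+Q\subseteq V\mathcal X$. Let $\mathcal Z\subset\mathbb R^k$ consist of the vectors that are $\pm1$ on one block and zero elsewhere, and put $\|y\|_*=\max_{z\in\mathcal Z}\langle z,y\rangle$. For $z\in\mathcal Z\cup\{0\}$, define
$$\ell(x;z)=\tfrac12\min_{y\in Q}\|Vx-y_0-y\|_*-\tfrac12\langle z,Vx-y_0\rangle .$$
This function is convex, and its subgradients lie in $V^\top\operatorname{conv}\mathcal Z\subseteq\mathcal B$.

Let $\bar z$ be the average record. Let $\hat y$ be the coordinatewise clipping of $V\hat x-y_0$ to $Q$, which is a nearest point of $Q$ in $\|\cdot\|_*$. Since $\bar z\in\operatorname{conv}\mathcal Z$, we have $2f(\hat x)\ge-\langle\bar z,\hat y\rangle$. Also $2\min_{\mathcal X}f\le-\gamma\|\bar z\|_1$. Thus
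$$2\Big(f(\hat x)-\min_{\mathcal X}f\Big)\ge\gamma\|\bar z\|_1-\langle\bar z,\hat y\rangle.\tag{6}$$

*The data.* Set
$$m=\min\Big\{n,\Big\lfloor\frac k{816\epsilon^2}\Big\rfloor\Big\}\ge1,\qquad a=\min\Big\{\frac12,\ \frac k{17m\epsilon\sqrt{Ns}}\Big\}.$$
Draw $\theta$ uniformly from $[-a,a]^k$. Given $\theta$, each node receives $m$ independent random records and $n-m$ zero records. A random record picks a uniform block and fills it with independent signs of means $\theta_l$, so its mean is $\theta/r$. Let $Z=Nn\bar z$ be the sum of all records. By Jensen's inequality,
$$\mathbb E\|Z\|_1\ge\frac{Nm}r\,\mathbb E\|\theta\|_1=\frac{Nmsa}2.\tag{7}$$

*Correlation with $\theta$.* The score of a random record has coordinates $\xi_l=z_l/(1+z_l\theta_l)$. Given $\theta$, it is centered, its covariance is at most $\frac4{3r}I$, and $\|\xi\|^2\le4s$. Let $\Xi$ be the total score. Since $\delta\le\epsilon^2/(rs)$, Lemma 4 applied conditionally on $\theta$ gives
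$$\mathbb E\big\|\mathbb E[\Xi\mid\Pi,\theta]\big\|^2\le18Nm^2\epsilon^2/r .$$
The function $\mathbb E[\hat y_l\mid\theta]$ is a polynomial in $\theta$, and its derivative in $\theta_l$ is $\mathbb E[\hat y_l\Xi_l\mid\theta]$. Integration by parts gives
$$\mathbb E[\theta_l\hat y_l]=\tfrac12\,\mathbb E[(a^2-\theta_l^2)\,\hat y_l\,\Xi_l].$$
Now $\hat y$ is a function of $\Pi$ and $\|\hat y\|\le\gamma\sqrt k$. By Cauchy–Schwarz and the choice of $a$,
$$\mathbb E\langle\theta,\hat y\rangle\le\frac{\gamma a^2}2\,m\epsilon\sqrt{18Ns}\le\frac{\gamma ka}8.\tag{8}$$

*Correlation with the sampling error.* Given $\theta$, the vector $z-\theta/r$ is centered, has covariance at most $\frac{1+sa^2}rI$, and has squared norm at most $4s$. Lemma 4 gives
$$\mathbb E\Big\langle Z-\frac{Nm}r\theta,\ \hat y\Big\rangle\le\gamma m\epsilon\sqrt{18Ns(1+sa^2)}\le\frac{\gamma Nmsa}8.\tag{9}$$
The last inequality is equivalent to $1152\epsilon^2(1+sa^2)\le Nsa^2$. It holds because $1152\epsilon^2\le N/2$ and because both possible values of $a$ satisfy $a\sqrt{Ns}\ge48\epsilon$.

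*Conclusion.* By (6)–(9), the expected excess risk is at least
$$\frac{\gamma msa}{8n}=\frac\gamma8\min\Big\{\frac{ms}{2n},\ \frac{\sigma k\sqrt s}{17}\Big\}.$$
If $m=n$, this proves the lemma. Otherwise $m\ge k/(1632\epsilon^2)$. Then $\epsilon\le1/100$ gives $ms/(2n)\ge\sigma k\sqrt s/33$, which again suffices. ∎

### Proof of Lemma 2

We use two published results.

**Pisier's inequality** [25, Ch. 2]. For every norm $|\cdot|$ on $\mathbb R^p$ and every measurable $u:\mathbb R^p\to\mathbb R^p$ with $|u|\le1$, the matrix $S=\mathbb E[u(\zeta)\zeta^\top]$ satisfies $\mathbb E|S\zeta|\le CL$.

**The Mendelson–Vershynin theorem** [26, Thm. 1]. Let $0<t<1$, and suppose $K\subseteq[-1,1]^k$ contains $M$ points at pairwise Euclidean distance at least $t\sqrt k$. Then there are a set $I\subseteq[k]$ with $|I|\ge c\log M/\log(2/t)$ and levels $(h_l)_{l\in I}$ with the following property. For all signs $(\chi_l)_{l\in I}$, some $y\in K$ satisfies $\chi_l(y_l-h_l)\ge ct$ for every $l\in I$.

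*Step 1: optimal coordinates.* The infimum defining $\Gamma$ is attained. Indeed, feasible matrices $A$ are bounded, and by (1) their inverses are bounded when the width is bounded. Replacing $(\mathcal X,\mathcal B)$ by $(A^{-\top}\mathcal X,A\mathcal B)$ preserves all pairings $\langle g,x\rangle$. We may therefore assume that $A=I$ is optimal, so $\mathcal B\subseteq B_2$ and $w(\mathcal X)=\Gamma$.

Let $h(y)=\max_{x\in\mathcal X}\langle y,x\rangle$ and $S=\mathbb E[\nabla h(\zeta)\zeta^\top]$. This matrix is the Hessian at zero of the convex function $y\mapsto\mathbb Eh(y+\zeta)$, so it is symmetric and positive semidefinite. Since $h$ is homogeneous, $\operatorname{tr}S=\Gamma$.

Let $P$ be an orthogonal projection and $b=\max_{g\in\mathcal B}\|Pg\|^2$. For $t\ge0$, the matrix $(I+tP)/\sqrt{1+(2t+t^2)b}$ is feasible. The corresponding width is
$$\sqrt{1+(2t+t^2)b}\ \ \mathbb Eh\Big(\zeta-\frac t{1+t}P\zeta\Big).$$
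Its right derivative at zero is $b\Gamma-\operatorname{tr}(PS)$, which must be nonnegative. Hence
$$\max_{g\in\mathcal B}\|Pg\|^2\ge\operatorname{tr}(PS)/\Gamma.\tag{10}$$

*Step 2: choosing gradients.* Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $S$. Since $\sum_{k\le p}1/k\le L$, some $k$ has $\lambda_k\ge\Gamma/(kL)$. Let $F$ be the span of the first $k$ eigenvectors, and $P_F$ the projection onto it.

Choose $v_1,\dots,v_k\in\mathcal B$ in turn. Let $P_l$ project onto the orthogonal complement in $F$ of $P_Fv_1,\dots,P_Fv_{l-1}$. By (10), we can choose $v_l$ with $\|P_lv_l\|^2\ge(k-l+1)/(kL)$. The restriction of $V$ to $F$ then satisfies
$$\big|\det V|_F\big|\ge\Big(\frac{k!}{(kL)^k}\Big)^{1/2}\ge(eL)^{-k/2}.\tag{11}$$
If the original $\mathcal B$ is a Euclidean ball, the change of coordinates is a scaling and now $\mathcal B=B_2$. In that case we take an orthonormal basis of $F$.

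*Step 3: volume.* Let $|\cdot|$ be the norm with unit ball $\mathcal K=\mathcal X-\mathcal X$, and fix $x_0\in\mathcal X$. Since $\nabla h\in\mathcal X$ almost everywhere, Pisier's inequality applies to $\nabla h-x_0$. With Jensen's inequality it gives
$$\mathbb E|SP_F\zeta|\le\mathbb E|S\zeta|\le CL .$$
So $SP_F\zeta$ lies in $2CL(\mathcal K\cap F)$ with probability at least $1/2$. Its density on $F$ is at most $(\sqrt{2\pi}\lambda_k)^{-k}$. Therefore $\operatorname{vol}_k(\mathcal K\cap F)\ge(c\lambda_k/L)^k$. By (11),
$$\operatorname{vol}_k(V\mathcal K)\ge t_0^k,\qquad t_0=\frac{c\,\Gamma}{kL^{5/2}},$$
where we may take $c\le1$.

*Step 4: from volume to a cube.* Put $t=t_0/40$. Take a maximal $t\sqrt k$-separated subset of $V\mathcal X$, and let $M$ be its size. Then $V\mathcal K$ is covered by $M^2$ balls of radius $2t\sqrt k$. Each has volume at most $(2t\sqrt{2\pi e})^k\le(t_0/4)^k$, so $M\ge2^k$.

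By (1), $V(\mathcal X-x_0)\subseteq[-3\Gamma,3\Gamma]^k$. Rescale by $3\Gamma$ and apply the Mendelson–Vershynin theorem. Since $\log(6\Gamma/t)\le CL$, we obtain a set $I$ with $|I|\ge ck/L$ on which $V\mathcal X$ realizes every sign pattern with margin $\gamma=ct$ around some levels.

The projection of $V\mathcal X$ onto the coordinates in $I$ is compact and convex. In every direction, the point with the matching sign pattern extends at least as far as the cube of half-side $\gamma$ around these levels. The projection therefore contains that cube. Thus $(v_l)_{l\in I}$ is a $(1,|I|,\gamma)$-system, and $|I|\gamma\ge cL^{-7/2}\Gamma$. ∎

### Proof of Lemma 3

A symmetric convex body is closed under decreasing the magnitudes of coordinates and under averaging coordinates. Hence the $s$ largest magnitudes of any $g\in\mathcal B$ sum to at most $sa_s$, and the $s$-th largest is at most $a_s$. The same holds for $\mathcal X$ and $b_k$. Write $\Phi=\Phi(\sigma)$.

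Let $s$ range over the $J=1+\lfloor\log_2p\rfloor$ powers of two that are at most $p$. Decompose $g=\sum_sg^{(s)}$, where $g^{(s)}$ keeps the entries whose rank by magnitude lies in $[s,2s)$, with ties broken by index. It has at most $s$ nonzero entries, each of magnitude at most $a_s$. We define a matching vector $x^{(s)}$ for each level.

If $\sigma\sqrt s>1$, put $x^{(s)}=0$. Then $|\langle g^{(s)},x\rangle|\le a_s\,sb_s\le\Phi$.

Otherwise let $k=\min\{p,\lfloor\sqrt s/\sigma\rfloor\}\ge s$. If $k=p$, put $x^{(s)}=x$. If $k<p$, put $x^{(s)}_l=\operatorname{sign}(x_l)(|x_l|-b_k)_+$. In the latter case $\sigma k\sqrt s\ge s/2$, so
$$|\langle g^{(s)},x-x^{(s)}\rangle|\le sa_sb_k\le2\Phi .$$
In both cases $\|x^{(s)}\|_1\le kb_k$ and $\sigma k\sqrt s\le s$. It follows that $\sigma a_s\sqrt s\,\|x^{(s)}\|_1\le\Phi$.

Now define
$$\psi(g)=\frac1{\sqrt J}\Big(\frac{g^{(s)}}{a_s\sqrt s}\Big)_s,\qquad \phi(x)=\sqrt J\,\big(a_s\sqrt s\,x^{(s)}\big)_s .$$
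This is a sketch with distortion at most $2J\Phi$. Since $\mathbb E\|\zeta\|_\infty\le\sqrt{2\log(2p)}$ in $\mathbb R^p$, it also satisfies $\sigma\,w(\phi(\mathcal X))\le J^{3/2}\sqrt{2\log(2p)}\,\Phi$. ∎

### Proof of Corollary 1

For $\kappa\ge1$, replacing $x$ by $z+(x-z)/\kappa\in\mathcal X$ shows that
$$\omega(\kappa s)\le\kappa^2\omega(s).\tag{12}$$

*Upper bound.* Let $\bar\sigma=4\sigma\sqrt{\log(1/\delta)}$ and fix $z_0\in\mathcal X$. Run Algorithm 1 for $J$ stages with $\psi(g)=g/G$ and $\phi(x)=Gx$. Stage $j$ uses $R(x)=\frac\mu8\|x-z_{j-1}\|^2$ and noise level $2^{(J-j+1)/2}\bar\sigma$, and outputs $z_j$. By (3), the total value of $\rho$ is less than that of one run at level $\bar\sigma$, so the protocol is private.

Let $e_j=\mathbb Ef(z_j)-f(x^*)$, where $x^*$ is the minimizer. Strong convexity gives $\mathbb ER(x^*)\le e_{j-1}/4$ in stage $j$. By (2) and (12), as $T\to\infty$,
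$$e_j\le\tfrac14e_{j-1}+2^{J-j+1}\omega(G\bar\sigma)+o(1).$$
Thus $e_J\le4^{-J}e_0+4\omega(G\bar\sigma)+o(1)$. Let $J\to\infty$ and apply (12) once more.

*Lower bound.* Fix $z\in\mathcal X$. Let $\mathcal X_t=\mathcal X\cap(z+tB_2)$ and $W_t=\max_{x\in\mathcal X_t}\langle\zeta,x-z\rangle$. Take the hard losses from case (ii) for the pair $(\mathcal X_t,\frac G2B_2)$, and add $\frac\mu2\|x-z\|^2$ to each. The resulting losses are admissible on $\mathcal X$. Since Lemma 1 allows outputs outside $\mathcal X_t$,
$$\mathcal E_\mu\ge s\,\mathbb EW_t-\tfrac12\mu t^2,\qquad s=cL^{-7/2}G\sigma .$$
By continuity, there is $t>0$ with $s\,\mathbb EW_t=\mu t^2$. For this choice, $\mathcal E_\mu\ge\mu t^2/2$.

Convexity gives $\langle\zeta,x-z\rangle\le\max\{1,\|x-z\|/t\}\,W_t$ on $\mathcal X$. Hence
$$\max_{x\in\mathcal X}\Big\{s\langle\zeta,x-z\rangle-\frac\mu8\|x-z\|^2\Big\}\le sW_t+\frac{2s^2W_t^2}{\mu t^2}.$$
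The Gaussian Poincaré inequality and (1) give $\mathbb EW_t^2\le(1+2\pi)(\mathbb EW_t)^2$. So the right side has expectation at most $16\mu t^2\le32\,\mathcal E_\mu$. Taking the supremum over $z$ and using (12), we get $\mathcal E_\mu\ge\omega(s)/32\ge cL^{-7}\omega(G\sigma)$. ∎

### Proof of Corollary 2

The empirical statement is case (iii) of Theorem 2. Let $F$ denote the population loss.

*Lower bound.* Use the construction of Lemma 1 with $m=n$ and the same formula for $a$. Inequality (6) holds for $F$ with $\theta/r$ in place of $\bar z$, and the proof of (8) is unchanged. The expected excess risk is therefore at least
$$\frac{\gamma}{2r}\Big(\frac{ka}2-\frac{ka}8\Big)=\frac3{16}\gamma sa\ge c\gamma\min\{\sigma k\sqrt s,s\}.$$
The systems from case (iii) give the lower bound $c\Phi(\sigma)$.

*Upper bound.* Put $K=Nn$ and $J=1+\lceil q\log_2K\rceil$. Split the data into $J$ disjoint batches, within nodes if $n\ge J$ and by groups of nodes otherwise. If both $n$ and $N$ are below $J$, then $K$ is bounded in terms of $q$ and the claim is trivial. Each batch has $K'\ge K/(2J)$ records and noise level at most $2J\sigma$.

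Let $x_0=0$, $\lambda_j=2^{j-1}K^{-1/q}$ and $r_j=\lambda_j^{-1/(q-1)}$. In stage $j$, let $F_j$ be the average loss of batch $j$ plus $\lambda_j\|x-x_{j-1}\|_q^q$. Its minimizer $z_j$ over $\mathcal X$ lies in
$$\mathcal X_j=\mathcal X\cap(x_{j-1}+r_jB_q),$$
because $F_j(z_j)\le F_j(x_{j-1})$. On $\mathcal X_j$ the regularized losses are $(q+1)$-Lipschitz. Algorithm 1, with the sketch of Lemma 3 restricted to $\mathcal X_j$, therefore finds $x_j\in\mathcal X_j$ with
$$\mathbb E[F_j(x_j)-F_j(z_j)]\le\alpha:=CqJL^2\sqrt{\log(1/\delta)}\,\Phi(\sigma).$$
The batches are disjoint, so the whole protocol is $(\epsilon,\delta)$-DP.

Clarkson's inequality gives
$$F_j(x)-F_j(z_j)\ge2^{1-q}\lambda_j\|x-z_j\|_q^q\qquad(x\in\mathcal X).$$
This has two consequences. First, $\lambda_{j+1}\mathbb E\|x_j-z_j\|_q^q\le2^q\alpha$. Second, replacing one record of batch $j$ moves $z_j$ by at most $2(\lambda_jK')^{-1/(q-1)}\le4JK^{-1/q}$ in $\ell_q$. Exchanging a record with an independent copy shows that the same quantity bounds the expected gap between the population loss and the batch loss at $z_j$.

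Let $z_0$ minimize $F$. Since $F_j(z_j)\le F_j(z_{j-1})$ and batch $j$ is independent of the earlier stages,
$$\mathbb EF(z_j)\le\mathbb EF(z_{j-1})+\lambda_j\mathbb E\|z_{j-1}-x_{j-1}\|_q^q+4JK^{-1/q}.$$
The middle term is at most $K^{-1/q}$ for $j=1$ and at most $2^q\alpha$ afterwards. Also $\|x_J-z_J\|_q\le2r_J\le2/K$. Summing over the stages,
$$\mathbb EF(x_J)-F(z_0)\le2^qJ\alpha+CJ^2K^{-1/q}.$$
Finally, $\sigma\ge1/p$ implies $n\epsilon^2\le p$, and hence $K^{-1/q}\le(\sigma^2p)^{1/q}$. ∎
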